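# No single model is optimal at every scale of nonconvex stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipped Adam with a model exponential moving average (EMA) finds $(\lambda,\varepsilon)$-stationary points at the optimal rate $\varepsilon\asymp(\lambda/T^2)^{1/7}$ when it is tuned to $\lambda$. We ask whether one returned model can attain this rate for every $\lambda$. It cannot: the best exponent that holds for all $\lambda$ at once is $1/8$. The lower bound covers all randomized algorithms, even with exact function values and gradients, and it is matched by the last iterate of a stochastic method that does no averaging. For narrow ranges of $\lambda$ we also determine the complexity up to constants, and there a single model EMA is optimal.

## 1 Introduction

For a Lipschitz loss $F:\mathbb R^d\to\mathbb R$, a common measure of stationarity is

$$S_\lambda(x):=\inf_{y:\ \mathbb E y=x}\Big\{\|\mathbb E\nabla F(y)\|+\lambda\,\mathbb E\|y-x\|^2\Big\},\tag{1}$$

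where $y$ ranges over random vectors. Ahn and Cutkosky (2024) show that the **model EMA** of a clipped version of Adam satisfies $\mathbb ES_\lambda\lesssim(\lambda/T^2)^{1/7}$ after $T$ steps, which is optimal. Taking $\lambda\asymp1$ gives the rate $T^{-2/7}$ for second-order smooth losses, and $\lambda\asymp T^{1/4}$ gives $T^{-1/4}$ for smooth losses.

These two conclusions concern different models, because the EMA decay and the step size depend on $\lambda$. But $\lambda$ is not part of the optimization problem. It only sets the scale at which we inspect the result, and a nonsmooth loss has no preferred scale. It is therefore natural to ask for *one* model that passes the inspection at every scale.

> **Theorem 1 (Informal).** No algorithm returns a point with $\mathbb ES_\lambda\lesssim(\lambda/T^2)^\tau$ for all $\lambda\ge1$ if $\tau>1/8$ (Section 4). An unaveraged last iterate attains $\tau=1/8$ up to a logarithm (Section 3). On narrow ranges of $\lambda$, a single model EMA is the best possible compromise (Section 5).

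Thus the improvement from $T^{-1/4}$ to $T^{-2/7}$ is lost entirely when one model must serve all scales. The cause is the centering constraint $\mathbb Ey=x$, which is also the reason for averaging in the first place. Our hard function contains a *sensor* that records the slope at $x$ in a nearly affine function of $x$. Stationarity at large $\lambda$ forces the record to be accurate. Centering then prevents the widely spread distributions allowed at small $\lambda$ from averaging it away.

### 1.1 Related work

Zhang and Cutkosky (2024) introduced (1), retaining the centering used by Cutkosky, Mehta and Orabona (2023), and proved the complexity $\Theta(\lambda^{1/2}\varepsilon^{-7/2})$ for one $\lambda$. The closest work is Kornowski (2026), who proves this lower bound with exact gradients for zero-respecting algorithms. His bound holds without centering, so for one $\lambda$ the centered and uncentered problems cost the same. To our knowledge, ours is the first polynomial separation between them. We borrow his shifted median and his gating of blocks through a norm of positive parts. The sensor is new. We also use random rotations as in Carmon et al. (2020), and Section 5 uses the Bernoulli masking of Arjevani et al. (2023).

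Drori and Shamir (2020) show that the raw iterates of SGD need $\varepsilon^{-4}$ steps even when the Hessian is Lipschitz. That bound concerns one algorithm, whereas ours allows any algorithm and any averaging. Kong and Lewis (2024) and Padmanabhan, Song and Zhang (2026) adapt the radius in uncentered Goldstein stationarity. Carmon and Hinder (2024) and Attia and Koren (2024) study the cost of unknown problem parameters. Here all parameters are known, and the cost comes from returning a single point.

Our algorithm combines the online-to-nonconvex conversion with a schedule resembling warm restarts (Loshchilov and Hutter, 2017). Geometric loop lengths were used for a similar purpose by Lei and Jordan (2017).

## 2 Setting for stationarity at many scales

Norms are Euclidean, and $c,C$ denote positive universal constants.

**Assumption 2.** $F$ is differentiable and $F(0)-\inf F\le1$. A query at $x$ returns $g$, drawn with fresh randomness, such that $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g\|^2\le1$.

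For initial gap $\Delta$ and second moment $G^2$, rescaling replaces $(\lambda,\varepsilon)$ by $(\lambda\Delta^2/G^3,\varepsilon/G)$. Note that $S_\lambda\le1$, and $S_{A\lambda}\le AS_\lambda$ for $A\ge1$.

An algorithm is any randomized query procedure that outputs a point $\hat x$. It has *budget* $T$ if it makes at most $T$ queries in expectation on every instance, in every dimension.

**Definition 3 (Simultaneous complexity).** $\mathsf T(\lambda_0,\kappa,\varepsilon)$ is the infimum of the budgets of algorithms that guarantee, on every instance,

$$\mathbb ES_\lambda(\hat x)\le\varepsilon\,(\lambda/\lambda_0)^{1/7}\qquad\text{for all }\lambda\in[\lambda_0,\kappa\lambda_0].\tag{2}$$

Throughout, $\varepsilon$ is below a universal constant and $\varepsilon\le\lambda_0\le1$.

The exponent $1/7$ makes the targets in (2) equally expensive. Each alone costs $O(\lambda_0^{1/2}\varepsilon^{-7/2})$ by Ahn and Cutkosky (2024, Corollary 12). If we could return a separate model for each dyadic $\lambda$, the total overhead would be only $O(\log(1/\varepsilon))$.

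## 3 Random restarts lead to a last iterate for every scale

We first bound the cost of using a distribution with the wrong mean.

**Lemma 4 (Recentering).** For any point $x$ and any random vector $y$,
$$S_\lambda(x)\le\|\mathbb E\nabla F(y)\|+3\sqrt\lambda\,\mathbb E\|y-x\|.$$

*Proof.* Let $\zeta=\sqrt\lambda\|y-x\|$, $A=\mathbb E[\zeta1_{\zeta\le1}]$ and $B=\mathbb E[\zeta1_{\zeta>1}]$. Put $y'=y$ if $\zeta\le1$, and $y'=x$ otherwise. This changes the mean gradient by at most $2B$. Also, $\lambda\mathbb E\|y'-x\|^2\le A$ and $q:=\sqrt\lambda\|\mathbb Ey'-x\|\le A$. If $q>0$, mix in the point $x-(\mathbb Ey'-x)/q$ with weight $q/(1+q)$. The mixture has mean $x$. The new point is at distance $\lambda^{-1/2}$ from $x$, so each term in (1) grows by at most $q$. ∎

It thus suffices to find a point close to low-gradient distributions of every width. We run the online-to-nonconvex conversion with scale-free FTRL (Orabona and Pál, 2018) in nested epochs. Write $\mathrm{clip}_D(w)=w\min\{1,D/\|w\|\}$, and let $\mathrm{Geom}(\mu)$ be the geometric law on $\{1,2,\dots\}$ with mean $\mu$.

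> **Algorithm 1 (Cooldown with random restarts).** Input: $L\in\mathbb N$, $R>0$, $M\ge1$, $\nu\in(1,4]$.
>
> Start at $0$, call $\mathrm{Cool}(0)$ a $\mathrm{Geom}(M)$ number of times, and output the last iterate $\hat x$.
>
> $\mathrm{Cool}(i)$:
> 1. Run an *epoch* of $n_i=4^{L-i}$ steps with $D_i=R8^{-i}/n_i$. Each step sets
> $$w_t=-\mathrm{clip}_{D_i}\Big(D_i\,\frac{\sum_{s<t}g_s}{\sqrt{\sum_{s<t}\|g_s\|^2}}\Big),\qquad x_t=x_{t-1}+\alpha_tw_t,\quad\alpha_t\sim\mathrm{Exp}(1),$$
> and queries $g_t$ at $x_t$. The sums are over the current epoch, and $0/0=0$.
> 2. If $i<L$, call $\mathrm{Cool}(i+1)$ a $\mathrm{Geom}(\nu)$ number of times.

**Lemma 5.** Let $Z=\sum_{i=0}^L(\nu/4)^i$, and let $y_i$ be uniform on the iterates of the last level-$i$ epoch. Algorithm 1 has budget $M4^LZ$, and for $0\le i\le L$,
$$\mathbb E\|\mathbb E_{y_i}\nabla F(y_i)\|\le\Big(\frac8\nu\Big)^i\Big(\frac1{MR}+\frac{5Z}{2^L}\Big),\qquad\mathbb E\|y_i-\hat x\|^2\le25R^264^{-i}.$$

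The two lemmas give the following guarantee. Appendix A contains the proofs.

> **Theorem 6.** Algorithm 1 can be tuned so that $\mathbb ES_\lambda(\hat x)\le\varepsilon(\lambda/\lambda_0)^\tau$ for all $\lambda\ge\lambda_0$. Its budget is $O(\lambda_0^{1/2}\varepsilon^{-4})$ for $\tau=1/7$, and $O(\lambda_0^{1/2}\varepsilon^{-4}\log^3(1/\varepsilon))$ for $\tau=1/8$.

We next show that no algorithm does better.

## 4 A matching lower bound via sensors

### 4.1 The hard function

Fix integers $K,m\ge1$, numbers $0<\phi_0\le\dots\le\phi_m=\phi_{m+1}$, and scales $\lambda_0,\dots,\lambda_m$ such that

$$K\phi_0^2\le1,\qquad2^m\phi_m\le1,\qquad\lambda_m\ge K^2\phi_m^3,\qquad\lambda_j\ge8^jK^2\phi_j\phi_{j+1}^3\quad(0\le j\le m).\tag{3}$$

Roughly, $\phi_j$ is the accuracy demanded at scale $\lambda_j$.

**Ingredients.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Define the convex function
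$$H_M(s)=M\sqrt{M^2+\|s\|^2}-M^2,\qquad\nabla H_M(s)=\frac{s}{\sqrt{1+\|s\|^2/M^2}}.$$
The map $\nabla H_M$ is $1$-Lipschitz and bounded by $M$. Differentiating it twice gives

$$\|D^2(\nabla H_M)(s)[w,w]\|\le6\|w\|^2/M.\tag{4}$$

Choose an odd $N\in[\phi_0^{-2},3\phi_0^{-2}]$, and set $a=1/(100\sqrt K)$ and $\eta=a/(4N)$. For $b\in\mathbb R^N$ and $t\in\mathbb R$, let
$$h(b)=-\mathbb E_\xi\,\mathrm{clip}_a\big(\mathrm{median}_i(b_i+i\eta+\xi_i)\big),\qquad\rho(t)=\int_0^t\chi(|s|/a)\,(1-\chi(s/2))\,ds,$$
where $\xi$ has a smooth density supported in $[-\eta/10,\eta/10]^N$.

**Variables.** There are $K$ *chain blocks* $b^1,\dots,b^K\in\mathbb R^N$ and $m+1$ *sensor blocks* $z_0,\dots,z_m\in\mathbb R^K$. The progress of block $k$ is $p_k=\frac1N\sum_i\chi(b^k_i)$, and $p_0=1$. For $1\le j\le m$, put
$$s_j=2^j(z_j-z_{j-1}),\qquad M_j=\frac1{2^j\phi_j}\ge1,\qquad e=z_m-z_0=\sum_{j=1}^m2^{-j}s_j.$$
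Define $v\in\mathbb R^K$ and $f$ by
$$v[k]=4\chi(4p_{k-1})-4\chi(2p_k)-2+h(b^k)-\tanh e[k],$$
$$f=\sum_{j=1}^m2^{-j}H_{M_j}(s_j)+H_1(v_+)-4\sum_{k=1}^K\Big(\chi(4p_k)+\frac1N\sum_{i=1}^N\rho(b_i^k)\Big).$$
Here $v_+$ is the entrywise positive part. Finally, for $x=(x^b,x^{(0)},\dots,x^{(m)})\in\mathbb R^n$, let
$$F_0(x)=f/K,\qquad\text{where }b=Kx^b,\quad z_j=K\phi_jx^{(j)}.$$

> **Lemma 7 (Unfinished points fail at some scale).** $F_0$ is $C^1$, and for a universal $\Gamma\ge1$ and all $x$,
> $$|F_0(0)|\le\Gamma,\quad F_0(x)\ge-\Gamma,\quad\|\nabla F_0(x)\|\le\Gamma,\quad\langle\nabla F_0(x),x\rangle\ge-\Gamma.\tag{5}$$
> If $p_K\le1/8$ at $x$, then $\sum_{j=0}^mS^{F_0}_{\lambda_j}(x)/\phi_j\ge c$.

To see the idea, view each $H_{M_j}(s_j)$ as a spring. The active chain block pulls on $z_m$. Stationarity at scale $\lambda_m$ makes the last spring carry this force, and stationarity at scale $\lambda_j$ passes it from spring $j+1$ to spring $j$. The tension in the first spring is nearly affine in $x$, so every centered distribution sees it. It certifies a descent direction at scale $\lambda_0$.

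After a random rotation, finishing each block takes $\Omega(N)$ queries. This yields the next result. Both lemmas are proved in Appendix B.

**Lemma 8.** There is a universal $c_0>0$ with the following property. Under (3), every algorithm with budget $K/(64\phi_0^2)$ has an instance on which
$$\sum_{j=0}^m\mathbb ES_{\lambda_j}(\hat x)/\phi_j\ge c_0.$$
This holds even if the oracle returns $F(x)$ and $\nabla F(x)$ exactly.

### 4.2 Optimality and the role of centering

> **Theorem 9.** For $\varepsilon^{-3}\le\kappa\le\infty$,
> $$\mathsf T(\lambda_0,\kappa,\varepsilon)=\Theta\big(\lambda_0^{1/2}\varepsilon^{-4}\big).$$
> The lower bound holds with exact function values and gradients.

*Proof.* The upper bound is Theorem 6. For the lower bound, take
$$\phi_0=2\varepsilon/c_0,\qquad\phi_j=16^j\phi_0\ \ (j\le m),\qquad\lambda_j=2^{21j}\lambda_0,\qquad K=\big\lfloor\lambda_0^{1/2}/(64\phi_0^2)\big\rfloor,$$
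where $m$ is the least integer with $2^{9m}\ge1/\phi_0$. Then $K\phi_0^2\le1$ and $2^m\phi_m\le32\phi_0^{4/9}\le1$. Moreover,
$$K^2\phi_m^3\le2^{12m}\lambda_0/\phi_0\le\lambda_m,\qquad8^jK^2\phi_j\phi_{j+1}^3\le2^{19j}\lambda_0\le\lambda_j.$$
So (3) holds. Since $\lambda_m/\lambda_0\le2^{21}\phi_0^{-7/3}\le\kappa$, guarantee (2) implies
$$\sum_j\mathbb ES_{\lambda_j}(\hat x)/\phi_j\le\frac{\varepsilon}{\phi_0}\sum_{j=0}^m2^{-j}<c_0.$$
By Lemma 8, the budget exceeds $K/(64\phi_0^2)=\Omega(\lambda_0^{1/2}\varepsilon^{-4})$. ∎

Setting $\lambda_0=1$ in Theorems 6 and 9 gives the rates in Theorem 1.

**Corollary 10 (The exponent is $1/8$).** For large $T$, no algorithm with budget $T$ guarantees $\mathbb ES_\lambda(\hat x)\le c\lambda^{1/7}T^{-1/4}$ for all $\lambda\ge1$. Algorithm 1 guarantees $\mathbb ES_\lambda(\hat x)\le C\lambda^{1/8}T^{-1/4}\log^{3/4}T$ for all $\lambda\ge1$.

Even the two values of $\lambda$ from the introduction are incompatible.

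**Corollary 11 (The two standard tunings).** Fix $A\ge1$ and let $T$ be large. Suppose an algorithm with budget $T$ guarantees $\mathbb ES_1(\hat x)\le AT^{-2/7}$. Then on some instance $\mathbb ES_{T^{1/4}}(\hat x)=\Omega_A(T^{-1/4+1/21})$.

*Proof.* Use Lemma 8 with $m=1$, $\lambda_0=1$, $\lambda_1=T^{1/4}$, $\phi_0=2AT^{-2/7}/c_0$, $K=\lceil64T\phi_0^2\rceil$ and $\phi_1=(\lambda_1/K^2)^{1/3}\asymp T^{-17/84}$. Condition (3) holds because $K\phi_0^2$, $\lambda_1\phi_0$ and $\phi_1$ tend to zero. Hence $\mathbb ES_{\lambda_1}(\hat x)\ge c_0\phi_1/2$. ∎

By contrast, Lemma 5 shows that the polynomial price disappears without centering (see Appendix A).

**Corollary 12 (Centering causes the gap).** If the constraint $\mathbb Ey=x$ is removed from (1), then (2) with $\kappa=\infty$ is attainable with budget $O(\lambda_0^{1/2}\varepsilon^{-7/2}\log^3(1/\varepsilon))$.

## 5 Model EMA is optimal on narrow ranges of scales

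Consider Algorithm 1 of Ahn and Cutkosky (2024) with $\beta$-FTRL, the vector form of clipped Adam, and clipping radius $D$. Their Lemmas 7 and 10 and Theorem 9, combined as in their Appendix B.1, show that the EMA $\bar x$ at a uniformly random time in $\{1,\dots,T\}$ satisfies

$$\mathbb ES_\lambda(\bar x)\le\frac1{DT}+\frac{11}{(1-\beta)T}+9\sqrt{1-\beta}+\frac{12\lambda D^2}{(1-\beta)^2}\qquad\text{for all }\lambda>0.\tag{6}$$

A simple compromise is to tune $\beta$ to the smallest $\lambda$ and $D$ to the largest. On narrow ranges this cannot be improved. See Appendix C for the proof.

> **Theorem 13.** For $1\le\kappa\le\varepsilon^{-7/10}$,
> $$\mathsf T(\lambda_0,\kappa,\varepsilon)=\Theta\big(\kappa^{3/7}\lambda_0^{1/2}\varepsilon^{-7/2}\big).$$
> A single **model EMA** of $\beta$-FTRL attains this bound.

## 6 Discussion

The results delimit what averaging contributes to worst-case stationarity.

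- **Model EMA.** It is optimal for one scale and for a narrow range of scales. Its dependence on $\lambda$ cannot be removed by another averaging rule or another optimizer.
- **Cooldown.** Over a wide range of scales, an unaveraged iterate is optimal under a suitable learning-rate schedule.
- **Centering.** The constraint $\mathbb Ey=x$ is free at one scale. Across all scales it costs a factor $\varepsilon^{-1/2}$, up to logarithms.

Some questions remain. We have not determined $\mathsf T$ for $\varepsilon^{-7/10}<\kappa<\varepsilon^{-3}$ or for $\lambda_0\gg1$. The lower bound in Theorem 13 uses gradient noise, and we do not know whether it must. Finally, our lower bounds concern (1) on Lipschitz losses. They do not rule out adapting to unknown smoothness when the only goal is a small gradient norm.

# Appendix

## A Proof of the upper bounds

### A.1 Proof of Lemma 5

**The last call is typical.** Generate the geometric counts by tossing a coin after each call. A completed level-$i$ call is the last of its level exactly when $i+1$ fresh coins all say "stop". This has probability $1/(M\nu^i)$, independently of the past. So for any nonnegative quantity $X$ determined by the end of a call,

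$$\mathbb E\sum_{\text{level-}i\text{ calls}}X=M\nu^i\,\mathbb EX_{\rm last}.\tag{7}$$

Taking $X=n_i$ and summing over $i$ gives the budget.

**Gradients.** Condition on the coins. We use two published facts.

- Exponential scaling gives $\mathbb E[F(x_t)-F(x_{t-1})]=\mathbb E\langle g_t,w_t\rangle$ (Zhang and Cutkosky, 2024, Lemma 3.1).
- Within an epoch, $\sum_t\langle g_t,w_t-u\rangle\le4D_i(\sum_t\|g_t\|^2)^{1/2}$ for all $\|u\|\le D_i$ (Ahn and Cutkosky, 2024, Lemma 8).

Choose $u$ of norm $D_i$ opposite to $\sum_tg_t$. Let $\bar\nabla$ be the mean of the true gradients over the epoch. Since $\mathbb E\|\sum_t(g_t-\nabla F(x_t))\|\le\sqrt{n_i}$, the expected decrease of $F$ in the epoch is at least
$$R8^{-i}\big(\mathbb E\|\bar\nabla\|-5\cdot2^{i-L}\big).$$
The total decrease is at most $1$. Sum over epochs, average over the coins and apply (7):
$$MR\sum_{i=0}^L(\nu/8)^i\,\mathbb E\|\mathbb E_{y_i}\nabla F(y_i)\|\le1+5MRZ2^{-L}.$$
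All summands are nonnegative, so the first bound follows.

**Distances.** Let $\ell_i$ be the sum, over all steps of a level-$i$ call and its descendants, of $\alpha_t$ times the current clipping radius. Its law does not depend on the history before the call. We have $\mathbb E\alpha_t^2=2$, and $\mathrm{Geom}(\nu)$ has second moment at most $28$. By Minkowski's inequality,
$$\|\ell_i\|_{L^2}\le\sqrt2R8^{-i}+\sqrt{28}\,\|\ell_{i+1}\|_{L^2},\qquad\ell_{L+1}=0.$$
Downward induction gives $\|\ell_i\|_{L^2}\le5R8^{-i}$. By (7) the same holds for the last call, whose $\ell_i$ bounds $\|y_i-\hat x\|$. ∎

### A.2 Proof of Theorem 6 and Corollary 12

Let $L$ be the least integer with $2^L\ge Z/\varepsilon$, where $Z$ depends on $L$. Then $2^L\le2Z/\varepsilon$. Set $M=1/(R\varepsilon)$, so that the budget is at most $4Z^3/(R\varepsilon^3)$. Note that $Z=O(\log(1/\varepsilon))$ if $\nu=4$, and $Z=O(1)$ for fixed $\nu<4$.

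For Theorem 6, take $R=\varepsilon/\sqrt{\lambda_0}$ and $\nu=8/\gamma$, with $\gamma=2$ if $\tau=1/8$ and $\gamma=8^{2/5}$ if $\tau=1/7$. In both cases $\gamma=(8\gamma)^{2\tau}$. Let $i\ge0$ be least with $(8\gamma)^i\ge\sqrt{\lambda/\lambda_0}$. If $i\le L$, Lemmas 4 and 5 give
$$\mathbb ES_\lambda(\hat x)\le6\varepsilon\gamma^i+15\varepsilon\sqrt{\lambda/\lambda_0}\,8^{-i}\le21\varepsilon\gamma^i\le50\varepsilon(\lambda/\lambda_0)^\tau.$$
If $i>L$, the same bound holds because $\varepsilon\gamma^i\ge1$. Now replace $\varepsilon$ by $\varepsilon/50$.

For Corollary 12, take $\nu=4$ and $R=\sqrt{\varepsilon/\lambda_0}$, and let $i\ge0$ be least with $2^{7i}\ge\lambda/\lambda_0$. Using $y_i$ directly bounds the expected uncentered measure by
$$6\varepsilon2^i+25\varepsilon(\lambda/\lambda_0)64^{-i}\le62\varepsilon(\lambda/\lambda_0)^{1/7}.$$
The case $i>L$ is again trivial, and we rescale $\varepsilon$. ∎

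## B Proof of the main lower bound

### B.1 Proof of Lemma 7

Define
$$\omega=\nabla H_1(v_+),\qquad t_j=\nabla H_{M_j}(s_j)\ \ (1\le j\le m),\qquad t_{m+1}[k]=\omega[k]\operatorname{sech}^2e[k].$$
The vectors $\omega$ and $t_{m+1}$ are nonnegative and have norm at most $1$. Differentiation gives

$$\nabla_{x^{(j)}}F_0=\phi_j(t_j-t_{j+1})\ \ (1\le j\le m),\qquad\nabla_{x^{(0)}}F_0=\phi_0(t_{m+1}-t_1).\tag{8}$$

From the definition of $v$,

$$p_{k-1}\le1/16\ \text{ or }\ p_k\ge1/4\quad\Longrightarrow\quad v[k]<0.\tag{9}$$

The median is monotone, commutes with adding constants, and is $1$-Lipschitz in $\ell_\infty$. The shifts $i\eta+\xi_i$ are smaller than $a/2$ in magnitude. Therefore the smooth function $h$ satisfies:

- $|h|\le a$ and $\|\nabla h\|_1\le1$, and $\partial_ih(b)=0$ when $|b_i|>2a$;
- $\langle\nabla h(b),\mathbf1\rangle\le0$ always, and it equals $-1$ when $|\mathrm{median}(b)|\le a/2$.

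**Regularity.** We have $0\le f(0)\le3$ and $f\ge-8K$. Block $j$ in (8) has norm at most $2^{1-j}$. Also $\partial f/\partial b_i^k=\omega[k]\partial_ih(b^k)+O(1/N)$, so $\|\nabla_{x^b}F_0\|\le1+C\sqrt{K/N}\le C$.

For the radial derivative of $f$, the springs contribute a nonnegative amount. The other terms contribute at least $-CK$. Indeed, $t\chi'(t)$, $t\operatorname{sech}^2t$ and $\langle\nabla h(b),b\rangle$ are bounded, and $t\rho'(t)\le1$. This proves (5).

**The first spring certifies descent.** Let $\mathcal D_k$ be the derivative in the direction that adds $1$ to $z_0[k]$ and to every entry of $b^k$. Then $\mathcal D_kp_k\ge0$. Since $\omega[k+1]\le1$, the contribution through $v[k+1]$, if $k<K$, is offset by the term $-4\chi(4p_k)$. Hence
$$\mathcal D_kf\le-t_1[k]+\omega[k]\big(1+\langle\nabla h(b^k),\mathbf1\rangle\big)-\frac4N\sum_i\rho'(b_i^k).$$

We claim that the last two terms have nonpositive sum. This is clear if $\omega[k]=0$ or $|\mathrm{median}(b^k)|\le a/2$. Otherwise (9) gives $p_k<1/4$, so fewer than $N/4$ entries of $b^k$ are at least $1/2$. At least $N/2$ entries exceed $a/2$ in magnitude. Thus $\rho'=1$ on at least $N/4$ entries, which proves the claim.

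So $\mathcal D_kf\le-t_1[k]$ everywhere. Given a nonnegative unit vector $q\in\mathbb R^K$, let $u_q\in\mathbb R^n$ have $k$-th chain block $\phi_0q[k]\mathbf1$, have $x^{(0)}$-block $q$, and vanish elsewhere. Then $\|u_q\|\le2$ and

$$\langle u_q,\nabla F_0\rangle\le-\phi_0\langle q,t_1\rangle\quad\text{everywhere}.\tag{10}$$

**Centered distributions preserve tension.** Let $\mathbb Ey=x$ and $V=\mathbb E\|y-x\|^2<\infty$. The map $x\mapsto s_j$ is linear with norm at most $2^j\sqrt2K\phi_j$. In a Taylor expansion of $t_j$ about $x$, the linear term has mean zero. So (4) gives

$$\|\mathbb Et_j(y)-t_j(x)\|\le6\cdot8^jK^2\phi_j^3\,V\qquad(1\le j\le m).\tag{11}$$

Next, $x\mapsto(p_k)_k$ is $CK\phi_0$-Lipschitz and $x\mapsto e$ is $2K\phi_m$-Lipschitz. The vector $(h(b^k))_k$ varies by at most $2a\sqrt K=1/50$. Hence $\|t_{m+1}(y)-t_{m+1}(x)\|\le1/50+CK\phi_m\|y-x\|$, and by AM–GM,

$$\|\mathbb Et_{m+1}(y)-t_{m+1}(x)\|\le\tfrac1{25}+CK^2\phi_m^2\,V.\tag{12}$$

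Average (8) and (10) over $y$, and apply (11), (12) and (3). Optimizing over $q$, and over $y$ separately for each $j$, we obtain at $x$
$$\|(t_1)_+\|\le\frac{CS_{\lambda_0}(x)}{\phi_0},\qquad\|t_j-t_{j+1}\|\le\frac{CS_{\lambda_j}(x)}{\phi_j}+\frac{1_{j=m}}{25}\quad(1\le j\le m).$$

**Conclusion.** Suppose that $C\sum_jS_{\lambda_j}(x)/\phi_j\le1/25$. Since $t_{m+1}\ge0$,
$$\|t_{m+1}\|\le\|(t_1)_+\|+\|t_{m+1}-t_1\|\le2/25,$$
and therefore $\|t_j\|\le4/25$ for all $j$. Now $s_j=t_j/\sqrt{1-\|t_j\|^2/M_j^2}$, so $\|e\|\le1/3$. Hence $\operatorname{sech}^2e[k]\ge1/2$ for all $k$, which gives $\|\omega\|\le4/25$.

On the other hand, let $k$ be the first index with $p_k\le1/8$. Then $v[k]\ge1-a\ge0.99$, so $\|\omega\|\ge1/2$. This is a contradiction. ∎

### B.2 Handling unbounded queries

Let $Q(t)=\int_{-\infty}^t\chi$. Given a $C^1$ function $F_0$ satisfying (5), a matrix $U\in\mathbb R^{d\times n}$ with orthonormal columns, and $\varrho\ge2$, set

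$$F_U(x)=F_0(U^\top x),\qquad\Psi(x)=2\Gamma(\|x\|-\varrho),\qquad F=F_U+Q(\Psi-F_U).\tag{13}$$

**Lemma 14.** $F$ is $C^1$, is $2\Gamma$-Lipschitz, and has initial gap at most $2\Gamma$. On $\|x\|\ge3\varrho$ it equals $\Psi$ plus a universal constant. For fixed $\lambda$ and $\varrho\to\infty$, uniformly in $d$, $U$ and $x$,
$$S_\lambda^{F_0}(U^\top x)\le\tfrac52S_\lambda^F(x)+o(1).$$
For large $\varrho$, also $S^F_\lambda(x)\ge1$ whenever $\|x\|\ge4\varrho$.

*Proof.* With $\theta=\chi(\Psi-F_U)$, we have $\nabla F=(1-\theta)\nabla F_U+\theta\nabla\Psi$. By (5), $\theta=0$ on $\|x\|\le\varrho/2$ and $\theta=1$ on $\|x\|\ge3\varrho$. Together with $F\ge F_U$, this gives the first claims.

The map $\pi(y)=y/\max\{\|y\|,\varrho/2\}$ is $(2/\varrho)$-Lipschitz, and (5) gives
$$\langle\nabla F(y),\pi(y)\rangle\ge2\Gamma\theta(y)-2\Gamma/\varrho.$$
Let $\mathbb Ey=x$ and $W=\|\mathbb E\nabla F(y)\|+\lambda\mathbb E\|y-x\|^2$. Replacing $\pi(y)$ by $\pi(x)$ and using AM–GM,
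$$2\Gamma\,\mathbb E\theta(y)\le\|\mathbb E\nabla F(y)\|+\frac{4\Gamma}\varrho\mathbb E\|y-x\|+\frac{2\Gamma}\varrho\le W+\frac{4\Gamma^2}{\lambda\varrho^2}+\frac{2\Gamma}\varrho.$$
Since $\|\nabla F-\nabla F_U\|\le3\Gamma\theta$, using $U^\top y$ in (1) yields $S^{F_0}_\lambda(U^\top x)\le\frac52W+o(1)$. If $\|x\|\ge4\varrho$, Chebyshev's inequality gives $\mathbb E\theta(y)\ge1-W/(\lambda\varrho^2)$. The last display then forces $W\ge1$ for large $\varrho$. ∎

Dividing $F$ and its oracle by a constant $A\ge1$ reduces $S_\lambda$ by a factor of at most $A$. It therefore suffices to meet the bounds in Assumption 2 up to universal constants.

### B.3 Proof of Lemma 8

Call a set $I$ of coordinates *admissible with frontier $k$* if it consists of all sensor coordinates, all chain blocks before $k$, and at most $N/16$ coordinates of block $k$. Let $\Pi_I$ be the coordinate projection, and put $r=\eta/(10K)$.

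**One query reveals one coordinate.** Let $\tilde x$ be supported on an admissible $I$. We claim that some coordinate $i\notin I$ of the frontier block, determined by $I$ and $\tilde x$, satisfies

$$F_0(x)=F_0(\Pi_{I\cup\{i\}}x)\quad\text{and}\quad p_K\le1/16\qquad\text{whenever }\|x-\tilde x\|<r.\tag{14}$$

Indeed, the entries of $b$ outside $I$ have magnitude at most $\eta/10$, so they affect neither the $p_l$ nor the $\rho$-terms. We have $p_l\le1/16$ for $l\ge k$, so $v[l]<0$ for $l>k$ by (9).

It remains to consider $h(b^k)$. Each number $b_i^k+i\eta+\xi_i$ is within $\eta/5$ of $\tilde b_i^k+i\eta$, and the same holds for their medians. So only indices for which $\tilde b_i^k+i\eta$ is within $2\eta/5$ of its median can matter. Outside $I$ these numbers are at least $\eta$ apart, so at most one index qualifies. If none does, choose $i$ arbitrarily. This proves (14).

**Random rotation.** Define $F$ by (13) with $U$ uniformly random. By Lemmas 7 and 14, we can fix $\varrho$, independently of $d$, so that

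$$\|x\|\ge4\varrho\ \text{ or }\ p_K(U^\top x)\le1/8\quad\Longrightarrow\quad\sum_jS^F_{\lambda_j}(x)/\phi_j\ge c.\tag{15}$$

By Markov's inequality, the algorithm makes fewer than $KN/16$ queries with probability at least $3/4$. Otherwise, stop it before it reaches that number and output $0$.

Consider an ideal run that maintains an admissible $I$, initially the sensor coordinates. At a query $x$, it takes $i$ from (14) for $\tilde x=\Pi_IU^\top x$ and adds $i$ to $I$. It then answers using (13) with $F_0\circ\Pi_I$ in place of $F_0$. After $\lceil N/16\rceil$ queries at one frontier, it adds that whole block to $I$. Throughout the truncated run, $I$ is admissible between queries, with frontier at most $K$.

In the ideal run, the next query or output $x$ and the set $I$ depend only on the algorithm's seed and the columns of $U$ revealed so far. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $d-n$. Hence
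$$\mathbb P\big(\|x\|\le4\varrho,\ \|U^\top x-\Pi_IU^\top x\|\ge r\big)\le\frac{16\varrho^2n}{r^2(d-n)}.$$
For large $d$, with probability at least $3/4$ none of these events occurs. In that case the real and ideal answers coincide: by (14) if $\|x\|\le4\varrho$, and otherwise because both functions equal $\Psi$ plus the same constant. The output then satisfies the premise of (15).

So the original algorithm's output satisfies the conclusion of (15) with probability at least $1/2$. Take expectations and fix a suitable $U$. ∎

## C Proof of Theorem 13

**Upper bound.** Let $\delta^2=\varepsilon/(\lambda_0\kappa^{6/7})\le1$. In (6), take $1-\beta=(\varepsilon/36)^2$, $D=(1-\beta)\delta/7$ and $T=\lceil C\varepsilon^{-3}/\delta\rceil$. Each of the first three terms is at most $\varepsilon/4$. For $\lambda\le\kappa\lambda_0$, the last is at most $\frac\varepsilon4(\lambda/\lambda_0)\kappa^{-6/7}\le\frac\varepsilon4(\lambda/\lambda_0)^{1/7}$.

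**Parameters for the lower bound.** Let
$$\lambda_1=\kappa\lambda_0,\qquad\phi_0=A\varepsilon,\qquad\phi_1=\kappa^{1/7}\phi_0,\qquad K=\big\lfloor A^{-2}\lambda_0^{1/2}\kappa^{3/7}\varepsilon^{-3/2}\big\rfloor,$$
where $A\ge1$ is a large constant. Since $\kappa^{10/7}\varepsilon\le1$,

$$K^2\phi_1^4\le\lambda_0\le1,\qquad K^2\phi_0^2\phi_1\le\lambda_1.\tag{16}$$

We show that every algorithm with budget $T=K/(16\phi_0^2)$ has an instance on which

$$\mathbb ES_{\lambda_0}(\hat x)/\phi_0+\mathbb ES_{\lambda_1}(\hat x)/\phi_1\ge c,\tag{17}$$

with $c$ independent of $A$. Under (2), the left side is at most $2/A$. Taking $A>2/c$ therefore proves the theorem.

**The function.** Let $M=1/\phi_1\ge\sqrt K$. For $b,z_0,z_1\in\mathbb R^K$, with the convention $b[0]=1$, define
$$f_{\rm cvx}=H_M(b)+H_M(z_1-z_0)+\sum_k\big(Q(z_0[k]-b[k])-z_1[k]\big),$$
$$f=f_{\rm cvx}+\sum_k\big(1-\chi(b[k-1])\big)\big(1+\tanh z_1[k]\big).$$
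Set $F_0=f/K$ on $\mathbb R^n$, $n=3K$, where $b=K\phi_0x^b$ and $z_j=K\phi_jx^{(j)}$. With $t_0=\nabla H_M(b)$ and $t_1=\nabla H_M(z_1-z_0)$,

$$\begin{aligned}
\partial_{z_1[k]}f&=t_1[k]-1+(1-\chi(b[k-1]))\operatorname{sech}^2z_1[k],\\
\partial_{z_0[k]}f&=-t_1[k]+\chi(z_0[k]-b[k]),\\
\partial_{b[k]}f&=t_0[k]-\chi(z_0[k]-b[k])-1_{k<K}\,\chi'(b[k])(1+\tanh z_1[k+1]).
\end{aligned}\tag{18}$$

We check (5). Cauchy–Schwarz gives $H_M(s)-\langle\mathbf1,s\rangle\ge M\sqrt{M^2-K}-M^2\ge-K$, and $Q(t)\ge t-1/2$. Writing $z_1=(z_1-z_0)+(z_0-b)+b$, we get $f_{\rm cvx}\ge-3K$. Since $f_{\rm cvx}$ is convex and vanishes at $0$, its radial derivative is also at least $-3K$. The remaining sum and its radial derivative are $O(K)$. Finally, $\|\nabla F_0\|\le C\phi_1M=C$ by (18).

**Unfinished points.** By (18),
$$\partial_{z_1[k]}f\le t_1[k]-\chi(b[k-1]),\qquad(\partial_{z_0[k]}+\partial_{b[k]})f\le t_0[k]-t_1[k].$$
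By (4) and (16), the Hessians in $x$ of $t_0[k]$ and $t_1[k]$ are $O(\lambda_0/\phi_1)$, and that of $\chi(b[k-1])$ is $O(\lambda_1/\phi_1)$. Averaging over a centered $y$, as in (11), gives
$$\chi(b[k-1])-t_1[k]\le CS^{F_0}_{\lambda_1}(x)/\phi_1,\qquad t_1[k]-t_0[k]\le CS^{F_0}_{\lambda_0}(x)/\phi_0.$$
If $b[K]<1/2$, take the first $k$ with $b[k]<1/2$. The left sides then sum to $1-t_0[k]\ge1/2$.

Define $F$ by (13), with $U$ uniformly random and $\varrho$ large. By Lemma 14, (17) follows once we show that, with probability at least $1/3$, either $\|\hat x\|\ge4\varrho$ or $b[K]<1/2$ at $U^\top\hat x$.

**The oracle.** For $x\in\mathbb R^n$, let $k(x)$ be the largest $k$ with $z_0[k]>1/4$. Draw $B\sim\mathrm{Bernoulli}(\phi_0^2)$. Obtain $g(x,B)$ from $\nabla F_0(x)$ by multiplying the term $-\chi(z_0[k]-b[k])$ in the last line of (18) by $B/\phi_0^2$, for $k=k(x)$ only. If there is no such $k$, change nothing. This estimator is unbiased, with variance at most $1$.

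For $J<K$, let $V_J$ be the coordinate subspace spanned by $b[k]$ for $k\le J$ and by $z_0[k],z_1[k]$ for $k\le J+1$. Let $V_J=\mathbb R^n$ for $J\ge K$. By (18), if $x\in V_J$, the only term of the gradient outside $V_J$ is $-\chi(z_0[J+1])$, in coordinate $b[J+1]$. It is masked whenever it is nonzero. Thus

$$x\in V_J\quad\Longrightarrow\quad g(x,B)\in V_{J+B}.\tag{19}$$

Define the entrywise rounding $\mathrm{rd}(g)=n^{-1/2}\lfloor n^{1/2}g+\zeta\rfloor$, with $\zeta$ uniform on $[0,1)^n$. It is unbiased, preserves zeros, and moves $g$ by at most $1$. At $x\in\mathbb R^d$, the oracle draws $\zeta'$ uniform on $[0,1)$. It returns $\nabla\Psi(x)$ if $\zeta'<\chi(\Psi(x)-F_0(U^\top x))$, and $U\,\mathrm{rd}(g(U^\top x,B))$ otherwise. This is unbiased for $\nabla F(x)$, with second moment $O(1)$.

**Coupling.** Truncate the algorithm after $\lfloor4T\rfloor$ queries, which affects it with probability at most $1/4$. Let $J$ count the draws with $B=1$ so far. By Markov's inequality, $J$ reaches $K$ with probability at most $1/4$.

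In an ideal run, replace $U^\top x$ in the oracle by its projection onto $V_J$, and let $\iota$ be the norm of the discarded part. By (19), each query, and the output, depends on $U$ only through the columns indexing $V_J$. As in Appendix B.3,
$$\mathbb E\big[\iota^21_{\|x\|\le4\varrho}\big]\le16\varrho^2n/(d-n).$$

If $\|x\|>4\varrho$, the real and ideal answers agree. Otherwise, once $K\phi_0\iota\le1/4$, the projection does not change $k(\cdot)$. The maps $F_0$, $\nabla F_0$ and $\chi$ are Lipschitz. So with shared $(B,\zeta,\zeta')$, the two answers differ with probability at most $C'\iota$, where $C'$ does not depend on $d$.

Hence, as $d\to\infty$, with probability tending to $1$ the two runs coincide and the output satisfies $\|\hat x\|>4\varrho$ or $K\phi_0\iota\le1/4$. In the latter case, $J<K$ implies $b[K]<1/2$. The required event therefore has probability at least $1/2-o(1)$. Fixing a suitable $d$ and $U$ proves (17). ∎
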